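# The complexity of optimal exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker must adopt one of several independent alternatives, each good or bad, and may first gather noisy binary signals about them. The alternatives share one symmetric signal technology and one research cost, so they differ only in their priors. Austen-Smith and Martinelli (2018) characterized optimal research for short deadlines and suggested that the general problem is intractable. We show that this depends on the research cost. If research costs only time, it is optimal to research only the current leader, for any number of alternatives, any priors and any deadline. Without a deadline, a scalar recursion then gives the stopping rule. If the cost may be positive, finding an optimal action without a deadline is #P-hard. This holds with signal accuracy fixed at $2/3$, even when the optimal action is known to be researching either the best or the worst alternative. Researching the worst of arbitrarily many alternatives can be uniquely optimal. The hard instances have exponentially small cost and impatience, and the hardness concerns exact or high-precision optimization.

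## 1 Introduction

Suppose that one of several alternatives must be adopted, and that nobody knows which of them are good. They can be tested one at a time, as often as desired. A test takes a period, may carry a fee, and sometimes gives the wrong answer. Which alternative should be tested next, and when should testing end? The question arises in settings such as these:

- (Policy trials) An agency pilots rival programs before committing to one.
- (Recruiting) An employer calls candidates back for further interviews before making a single offer.

Austen-Smith and Martinelli (2018) study the most symmetric version of this question. They show that only the top two alternatives are researched when at most two periods remain. With three periods left, the same is true whenever research may end after the next signal. In a computed example, the third alternative ties with the first two. They also show that no rule assigning a separate index to each alternative is optimal, and they suspect that the general problem has no tractable solution. This leaves room for a simple rule that looks at several beliefs at once.

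We give such a rule when research carries no fee (theorem 4.1). For every number of alternatives and every deadline, the decision maker should either stop or research the leader. Without a deadline, her problem reduces to a one-dimensional recursion (corollary 4.1).

Our main result is that no efficient rule exists for the general problem, unless every #P counting problem can be solved in polynomial time (theorem 5.1). That would imply P = NP. The result holds without a deadline and with signals that are correct with probability $2/3$. The proof identifies the optimal action for a family of instances with very small fees and very patient decision makers. In some of them, the only optimal action is to research the *least* promising alternative. Thus no restriction to a fixed number of top alternatives is without loss.

Three lines of work are related.

1. *Index rules.* Gittins (1979) and Weitzman (1979) solve bandit and search problems by indices. These results can fail when an alternative may be adopted before it is fully known (Glazebrook, 1979; Doval, 2018). Ke and Villas-Boas (2019) study two alternatives and an outside option in continuous time, and find that researching the worse of the two can be optimal.

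2. *Following the leader.* Sampling the leader is optimal with a fixed sample size and symmetric signals when exactly one alternative is good (Castañón, 1995; Doerks et al., 2026). It is also the fastest way to reach a given posterior with infinitely many alternatives (Chandrasekaran and Karp, 2014; Katehakis et al., 2026). The last paper also solves a stopping problem with infinitely many alternatives of equal prior. Theorem 4.1 has finitely many independent alternatives, arbitrary priors and endogenous stopping.

3. *Hardness of acquiring information.* Conitzer and Sandholm (2003) and Madani et al. (2004) prove NP-hardness for budgeted problems in which tests differ across alternatives. Krause and Guestrin (2009) obtain stronger hardness results with correlated variables. The closest result is that of Fu et al. (2023): Pandora's problem with optional inspection is NP-hard, and its decision version lies in NP. Their boxes have different costs and three possible prizes. With prizes in $\{0,1\}$, that problem is solvable in polynomial time (Guha et al., 2008). In theorem 5.1, qualities are binary and independent, tests and costs are identical, and the problem is nevertheless #P-hard.

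The proofs use the likelihood ratio methods of Wald (1945). Recovering a count by differencing a piecewise linear expectation is familiar from stochastic programming (Hanasusanto et al., 2016). Teng and Yang (2026), in a different problem, also reduce from counting subset sums and use binary search to pass from decisions to values. The work here lies in producing those subset sums from the priors alone.

Section 2 states the model and section 3 its recursive form. Section 4 treats research without a fee, and section 5 research with a fee. Section 6 concludes. The proofs of the lemmata of section 5 are in the appendix.

## 2 The exploration problem

We use the model of Austen-Smith and Martinelli (2018). There are $n$ alternatives with independent qualities $\omega_i\in\{0,1\}$. Alternative $i$ is good ($\omega_i=1$) with prior probability $p_i\in(0,1)$.

In each period the decision maker (DM) either researches one alternative or stops. Researching $i$ costs $c\ge0$ and produces a signal that equals $\omega_i$ with probability $q\in(1/2,1)$. Signals are independent given the qualities. On stopping, the DM adopts an alternative $J$. If she stops at time $\sigma$, her payoff is
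$$\delta^\sigma\omega_J-c\sum_{t<\sigma}\delta^t,\qquad \delta\in(0,1).$$
She must stop by a deadline $\tau$, which may be infinite. A *leader* is an alternative with the highest current probability of being good.

## 3 Dynamic programming formulation

Let $W_t(p)$ be the value with $t$ periods left. Then $W_0(p)=\max_ip_i$ and
$$W_t=\max\{W_0,\max_iW_t^i\},\qquad W_t^i(p)=-c+\delta\,\mathbb E^p[W_{t-1}(p')\mid\text{research }i],$$
where $p'$ is the posterior and $\mathbb E^p$ is the DM's expectation. Write $V$ and $V^i$ for the corresponding values without a deadline, and put $V^{\rm stop}=W_0$.

We use three facts from Austen-Smith and Martinelli (2018, theorem 3.1 and corollaries 3.1 and 3.2). The functions $W_t$ and $V$ are symmetric and nondecreasing. The sequence $W_t$ converges uniformly to $V$. A plan that always takes a maximizing action is optimal.

It is convenient to work with odds. Put
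$$o_i=\frac{p_i}{1-p_i},\qquad r=\frac q{1-q},\qquad Z=\prod_i(1+o_i).$$
The *null measure* is the law of the signals when all alternatives are bad, and $\mathbb E$ denotes its expectation. Under it, researching $i$ multiplies $o_i$ by $r$ with probability $1-q$ and divides it by $r$ otherwise. Let $P_if$ be the null expectation of $f$ after this step.

By Bayes' rule, the DM's probability of a history of length $t$ is its null probability times $Z(t)/Z(0)$. In particular,
$$ZW_t^i=-cZ+\delta P_i(ZW_{t-1}).\tag{1}$$

For fixed rational $q$, the problem $\mathrm{EXPLORE}_q$ is the following. The input consists of rational $p,c,\delta$ in binary and an integer $\kappa$ in unary. The output is an action whose value, without a deadline, is within $2^{-\kappa}$ of $V(p)$. Any method for finding an exactly optimal action solves this problem.

## 4 Optimal exploration with no research cost

Austen-Smith and Martinelli observe that, two periods before the deadline, a strict preference for the second alternative requires $c>0$. In this section we show that the leader is an optimal object of research at every horizon when $c=0$.

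**Theorem 4.1.** *Let $c=0$, and let $n,q,\delta,p$ be arbitrary. If $i$ is a leader, then $W_t^i(p)\ge W_t^j(p)$ and $V^i(p)\ge V^j(p)$ for every alternative $j$ and every $t\ge1$.*

We prove a stronger inequality that is suited to induction. Take a leader with odds $u$ and another alternative with odds $w\le u$, and hold the remaining odds fixed. Write $U_t(y,y')$ for $ZW_t$ when these two alternatives have odds $y$ and $y'$. This function is symmetric.

**Lemma 4.1.** *Let $c=0$ and $t\ge0$. The inequality*
$$U_t(r^mw,u)+rU_t(r^{m-1}u,w/r)\le U_t(r^mu,w)+rU_t(r^{m-1}w,u/r)\tag{2}$$
*holds for $m\in\{0,1\}$. If $rw\ge u$, it holds for all integers $m\ge0$.*

By (1), the case $m=1$ is the assertion of theorem 4.1 for $W_{t+1}$. The assertion for $V$ follows by taking limits.

*Proof.* Let $Z'$ be the product of $1+o_i$ over the remaining alternatives. The scaled gain over adopting the first of the two alternatives immediately is
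$$O(y,y')=U_t(y,y')-y(1+y')Z'\ge0.$$
View a plan as a map from histories to actions and adoptions, so that it can be used under any prior. Let $\alpha_{gh}$ be its expected payoff given that the two qualities are $g$ and $h$. Since $c=0$, we have $\alpha_{gh}\in[0,1]$. Moreover,
$$O(y,y')=Z'\max_{\text{plans}}\{\alpha_{00}+\alpha_{01}y'-(1-\alpha_{10})y-(1-\alpha_{11})yy'\}.$$
Comparing term by term gives
$$O(y,y')\le rO(y/r,y'/r),\qquad O(y,y')\le O(y/\mu,\mu y')\quad(\mu\ge1).\tag{3}$$

Call the four states in (2), from left to right, $\pi_1,\pi_2,\pi_3,\pi_4$. The terms $y(1+y')Z'$ cancel between the two sides, so (2) is equivalent to
$$O(\pi_1)+rO(\pi_2)\le O(\pi_3)+rO(\pi_4).$$
By (3), $O(\pi_1)\le rO(\pi_4)$ and $O(\pi_2)\le O(\pi_4)$. Hence (2) holds whenever $O(\pi_1)=0$ or $O(\pi_2)=0$.

For $m=0$, (2) is an equality by symmetry. Let $m\ge1$. The first coordinate is a leader at $\pi_2$, so $O(\pi_2)=0$ when $t=0$. Now let $t\ge1$ and assume the lemma for $t-1$, and therefore the theorem for $W_t$. We may assume $O(\pi_1),O(\pi_2)>0$. Researching the first coordinate is then optimal at $\pi_2$.

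Suppose $rw\ge u$. Then the first coordinate is a leader at $\pi_1$ too, and researching it is optimal there. Research the first coordinate at all four states. The resulting comparison is a positive combination of (2) for $(t-1,m+1)$ and $(t-1,m-1)$, which proves the claim.

Suppose instead $rw<u$, so that $m=1$. The alternative with odds $u$ leads at both $\pi_1$ and $\pi_2$. If stopping were optimal at $\pi_1$, monotonicity of $W_t$ would make it optimal at $\pi_2$, contrary to $O(\pi_2)>0$. So after either signal about the other alternative, it is optimal to research the leader. Taking these two signals in the opposite order gives the same payoff, which proves (2). □

Without a deadline, the plan can be written explicitly. For each alternative, list its prior and its posteriors after one, two, three, ... bad signals. Merge the lists into $y_1\ge y_2\ge\cdots$. Define $\phi>0$ by $\cosh\phi=1/(2\delta\sqrt{q(1-q)})$, and put
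$$R_b=\frac{r^{b/2}\sinh\phi}{\sinh((b+1)\phi)},\qquad S_b=\frac{r^{1/2}\sinh(b\phi)}{\sinh((b+1)\phi)}.$$

**Corollary 4.1.** *Let $c=0$ and $\tau=\infty$. Then $V(p)=v_1$, where $(v_m)$ is the unique sequence tending to zero that satisfies*
$$v_m=\max_{b\in\{0,1,\dots\}}\{y_mR_b+(1-y_m+y_m/r)S_bv_{m+1}\}.\tag{4}$$
*Let $b_m$ be a maximizer. It is optimal, in spell $m$, to research the alternative with belief $y_m$ until good minus bad signals in that spell equal $b_m$ or $-1$. In the first case the DM adopts it, and in the second she starts spell $m+1$. For fixed rational $q$, $\mathrm{EXPLORE}_q$ restricted to $c=0$ is solvable in polynomial time.*

*Proof.* The alternative being researched remains a leader until its net count reaches $-1$. The beliefs at the start of spell $m$ are therefore deterministic, with maximum $y_m$. Let $v_m$ be their value. Then $0\le v_m\le ny_m\to0$.

By theorem 4.1, it is optimal to continue a spell until the count reaches $-1$ or the first level $b\ge0$ at which stopping is optimal. This level exists, since stopping is optimal once a belief reaches $\delta$.

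Solving the discounted gambler's ruin equations gives the weights in (4). The discounted probability of exit at $b$ is $R_b$ for a good alternative. That of exit at $-1$ is $S_b$ for a bad alternative and $S_b/r$ for a good one.

The right side of (4) is 1-Lipschitz in $v_{m+1}$. This gives uniqueness, and shows that replacing $v_m$ by zero changes $v_1$ by at most $ny_m$. Accuracy $2^{-\kappa-1}$ thus requires polynomially many spells. In each, polynomially many levels take the belief up to $\delta$, and $R_b,S_b$ solve rational linear systems of polynomial size. Applying this to the $2n$ successor beliefs evaluates every action to the required accuracy. □

## 5 Optimal exploration with a research cost

In this section we show that both the structure and the tractability found above are lost once fees are allowed.

**Theorem 5.1.** *Let $q=2/3$ and $\tau=\infty$.*

*(i) For arbitrarily large $n$, there are $c>0$, $\delta\in(0,1)$ and $p$ such that the unique optimal action is to research the alternative with the strictly lowest belief.*

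*(ii) $\mathrm{EXPLORE}_{2/3}$ is #P-hard under polynomial-time Turing reductions. This remains true for instances with exactly one $2^{-\kappa}$-optimal action, which is to research either the best or the worst alternative.*

The instances have one *favorite* and many *long shots*. Each long shot is worth researching until its odds have halved. Call the number of outstanding halvings the *backlog*. The DM can clear the backlog and adopt the favorite untested. Or she can test the favorite first, since confirming it makes the backlog irrelevant.

When these plans are nearly tied, researching a long shot has option value. Bad news does work that she would do anyway, while good news lengthens the backlog and tips her toward the test. All long shots move the backlog in almost the same way. But good news about the worst one adds least to their total odds, against which the favorite must be confirmed. She therefore starts from the bottom. Her payoff becomes a kinked function of a random subset sum of the priors.

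We make this argument precise through a sequence of lemmata.

**The instances.** Let $N=2^L$ be large, and put
$$B=2L-2,\quad T=\lfloor N^{1/4}\rfloor,\quad\gamma=2^{-T/13},\quad\varepsilon=2^{-25N},\quad c=\varepsilon/3,\quad\delta=1-\varepsilon^2.$$
The free parameters are $x$, $a$ and $e_1>e_2\ge\dots\ge e_N\ge0$, subject to
$$N-B-2\le x\le N-B,\qquad|a-\tfrac32|\le N^{-1/2},\qquad\sum_je_j\le N^{-2}.\tag{5}$$
All $O(\cdot)$ and $o(\cdot)$ terms are uniform over (5) as $N\to\infty$. The lemmata are asserted for $N$ above an absolute constant.

Put $z=1/x$, $\zeta=1+z$ and $a_j=a-e_j$. The favorite is alternative $0$, with odds $o=z2^\ell$. Long shot $j\in\{1,\dots,N\}$ has odds $\varepsilon a_j2^{k_j}$. The state is $(\ell,k)\in\mathbb Z\times\mathbb Z^N$, and initially $\ell=1$ and $k=\mathbf 1=(1,\dots,1)$. Under the null measure, a researched coordinate rises by one with probability $1/3$ and otherwise falls by one.

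Write $y^+=\max\{y,0\}$ and $y^-=\max\{-y,0\}$, and define
$$K=\sum_jk_j,\qquad D=N+1-K,\qquad H=\sum_j\big[a_j(2^{k_j}-1)-\zeta k_j\big],$$
$$\chi(\ell)=(z2^\ell-1)\ell+(2^\ell-1)(1-2z),\qquad\Lambda(\ell,k)=(o-z)K-H-\chi(\ell)+\ell^-/12.$$
The $j$th term of $H$ is at least $k_j^+/4$. Also $\chi(0)=\chi(1)=0$, and $\chi(b)\ge0$ for $b\ge2$.

**An auxiliary problem.** In this problem signals follow the null measure, research is free, there is no discounting, and stopping pays $\Lambda$. A plan is *admissible* if $\mathbb E\sum_{t<\sigma}(1+o(t))<\infty$. Let $\Gamma^i$ be the supremum of $\mathbb E\Lambda$ over admissible plans from the initial state with first action $i\in\{0,\dots,N,\text{stop}\}$. Call a plan from that state *regular* if it always keeps $0\le\ell\le B+1$ and $k\ge0$.

The first lemma connects this problem to the DM's.

**Lemma 5.1.** *There is an increasing affine function $G$, with slope at most $2/\varepsilon$, such that:*

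*(i) $G(V^i(p))\le\Gamma^i+O(\gamma)$ for every action $i$;*

*(ii) $G(V(p))\ge\mathbb E\Lambda-O(\gamma)$ for every regular plan.*

Next we eliminate the favorite. For integers $b\ge2$ put
$$\psi_b(H)=N+1-\frac{x(H+\chi(b))}{2^b-1}=N+3-x-b-\frac{xH-b(x-1)}{2^b-1},\tag{6}$$
so that
$$\Lambda(b,k)=z(2^b-1)(\psi_b(H)-D).\tag{7}$$
Let $\psi=\sup_{b\ge2}\psi_b$, a nonincreasing function, and let $F(k)=\psi(H)-D$ for $k\ge0$.

A *screening plan* has bounded duration and researches only long shots with $k_j\ge1$. For $\iota\in\{0,1\}$ and $k\ge0$, let $\rho_\iota(k)$ be the supremum of $\mathbb E\max\{F,-\iota\}$, evaluated at the final state, over screening plans from $k$.

**Lemma 5.2.** *We have $\Gamma^{\rm stop}<-1$ and*
$$\Gamma^0\le\tfrac z3\big(\rho_0(\mathbf1)+2\rho_1(\mathbf1)\big)+O(\gamma),\qquad\Gamma^j\le zP_j\rho_0(\mathbf1)+O(\gamma)\quad(j\ge1).$$

Near the initial state only two values of $b$ matter. Let $\hat\psi=\max\{\psi_B,\psi_{B+1}\}$. This function is convex, with a single kink $H^*$. Its slope is $-\bar s$ to the left of the kink and $-s$ to the right, where
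$$s=\frac x{2^{B+1}-1}=\frac{2+o(1)}N,\qquad\bar s=\frac x{2^B-1}=(2+O(N^{-2}))s.$$

**Lemma 5.3.** *If $|H-N/2|\le N^{4/5}$, then $\psi(H)=\hat\psi(H)=N+1-B-x+o(1)$. Moreover, $H^*=N/2+O(L)$, and $xH^*$ is affine in $x$.*

**The order of research.** The following *ideal process* describes screening conditional on $D$ reaching zero. Its state is $(D,H,S)$. Here $S$ is a multiset consisting of infinitely many copies of $a$ and some of the numbers $a_j$. To *use* $\alpha\in S$ is to remove it and move $(D,H)$ to
$$(D-1,\ H+2\alpha-\zeta)\ \text{ with probability }\tfrac23,\qquad(D+1,\ H-\alpha+\zeta)\ \text{ with probability }\tfrac13.$$
The process ends when $D=0$ and pays $\hat\psi(H)$.

Let $\Psi(D,H,S)$ be the expected payoff from always using the smallest available element. Let $\Psi^\alpha$ be the payoff from using $\alpha$ first and the smallest element thereafter.

**Lemma 5.4.** *If $D\ge1$ and $\alpha\in S$, then $\Psi^\alpha\le\Psi$. If $D=1$, then $\Psi-\Psi^\alpha\ge\frac23s(\alpha-\min S)$.*

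Let $H_0=H(\mathbf1)=N/2+O(N^{1/2})$, and let $S_0$ be the multiset that includes all the $a_j$. Define
$$A=\hat\psi(H_0)-1=F(\mathbf1),\qquad C=\tfrac12\Psi(1,H_0,S_0).$$
These measure the payoffs from testing the favorite at once and from screening from the bottom.

**Lemma 5.5.** *Suppose $|A-C|\le N^{-2}$.*

*(i) For every long shot $j$, $P_j\rho_0(\mathbf1)\le C-\frac13s(a_j-a_1)+O(\gamma)$. Also $\rho_0(\mathbf1)\le\max\{A,C\}+O(\gamma)$ and $\rho_1(\mathbf1)=A$.*

*(ii) Some regular plan has $\mathbb E\Lambda\ge z\max\{A,C\}-O(\gamma)$.*

These bounds determine the DM's optimal action.

**Lemma 5.6.** *Suppose $2^{-T/20}\le|A-C|\le N^{-2}$ and $e_1-e_2\ge2^{-T/20}$. If $A>C$, it is optimal to research the favorite. If $C>A$, it is optimal to research long shot $1$. In both cases every other action is worse by more than $2^{-26N}$.*

**A counting problem.** Take an odd $m\ge3$ and integers $w_1>w_2\ge\dots\ge w_m\ge0$ with sum $\bar w$. For $I\subseteq\{1,\dots,m\}$, consider the walk that starts at $1$, moves down at the steps in $I$, and moves up at the others. Let $\mathcal D$ be the family of sets $I$ for which this walk first reaches zero at step $m$. For an integer $t\in[0,\bar w]$, put
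$$Q(t)=\sum_{I\in\mathcal D}(w(I)-t)^+,\qquad w(I)=\sum_{i\in I}w_i.$$
This is an integer in $[0,|\mathcal D|\bar w]$.

**Lemma 5.7.** *Let $\theta\in(0,|\mathcal D|\bar w)$ be half an odd integer, and suppose $T\ge80(m+\log_2\bar w)$. In time polynomial in $N$, one can compute rational $x,a,e$ satisfying (5) and the hypotheses of lemma 5.6, such that $C-A$ has the sign of $Q(t)-\theta$.*

*Proof of theorem 5.1.* In every instance the favorite has the strictly highest belief and long shot $1$ the strictly lowest.

For (i), take $m=3$, $w=(2,1,1)$, $t=0$ and $\theta=1/2$. Then $Q(0)=2>\theta$. Lemmata 5.6 and 5.7 give the claim with $n=2^L+1$ for every large $L$.

For (ii), suppose we have a routine for $\mathrm{EXPLORE}_{2/3}$. Choose $N$ polynomial in $m+\log\bar w$ and large enough for lemma 5.7, and set $\kappa=26N$. One call on an instance of polynomial size, of the type described in the theorem, tells us whether $Q(t)>\theta$. Binary search therefore computes $Q(t)$.

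It remains to show that computing $Q$ is #P-hard. Counting the subsets of given positive integers $u_1,\dots,u_h$ with a given sum $u^*\in[0,\sum_iu_i]$ is #P-complete. Indeed, counting satisfying assignments is #P-complete for clauses of at most three literals (Valiant, 1979), and the reduction in Cormen et al. (2009, section 34.5.5) preserves the number of solutions.

Given such an instance, put $M=1+\sum_iu_i$, $m=2h+3$, and
$$w_1=3^hM,\qquad w_{2i}=3^{h-i}M+u_i,\quad w_{2i+1}=3^{h-i}M\quad(1\le i\le h),\qquad w_{m-1}=w_m=0.$$
Let $t^*=u^*+M\sum_{i=1}^h3^{h-i}$.

Every $I\in\mathcal D$ omits $1$ and contains $m-1$ and $m$. If $w(I)=t^*$, reduction modulo $M$ gives $\sum_{i:2i\in I}u_i=u^*$. Uniqueness of base-three expansions then shows that $I$ contains exactly one member of each pair $\{2i,2i+1\}$. Conversely, any choice of one member from each pair, together with $m-1$ and $m$, belongs to $\mathcal D$. The required count is thus
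$$\#\{I\in\mathcal D:w(I)=t^*\}=Q(t^*-1)-2Q(t^*)+Q(t^*+1).\qquad\square$$

## 6 Conclusions

Impatience and research fees have different consequences for the direction of research. With impatience alone, the DM follows the leader. With fees, she may have to start from the bottom of the ranking, and deciding whether she should is as hard as any #P counting problem. The failure of index rules therefore cannot be repaired by letting the indices depend on other beliefs. Unless P = NP, no rule computable in polynomial time is optimal throughout the model.

Theorem 5.1 has limits. It is proved for $q=2/3$ and uses many alternatives. The fee, the discount rate and the payoff gaps are exponentially small in their number. It does not exclude good approximate plans, nor efficient exact ones when $c$ and $\delta$ are fixed. We also have not addressed the conjecture of Austen-Smith and Martinelli about beliefs at which research may end after the next signal.

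## Appendix: Additional proofs

Call a function $\Phi(\ell,k)$ *moderate* if $|\Phi|$ is at most a constant times $(1+o)(1+|\ell|+\sum_j|k_j|)$. The constant may depend on the instance.

The ratio $o(t)/o(0)$ is the likelihood ratio of the hypothesis that only the favorite is good. Hence an admissible plan has finite expected duration under both this hypothesis and the null. For moderate $\Phi$, it follows that $\Phi(\sigma)$ is integrable and that $\mathbb E[|\Phi(t)|;\sigma>t]\to0$. Optional stopping therefore applies to moderate functions. For nonnegative martingales we use the optional stopping inequality.

**Proof of lemma 5.1:**

Put $Y=\sum_ja_j2^{k_j}$ and
$$G(u)=(1+2z)N+\sum_ja_j-\frac{Z(0)-1-Z(0)u}{\varepsilon}.$$
The slope of $G$ is $Z(0)/\varepsilon\le2/\varepsilon$.

Every research step raises the moderate function $\chi(\ell)-(1+o)K$ by $(1+o)/3$ in expectation. Also $(1+o)K+\sum_ja_j-Y=(o-z)K-H$. Hence every admissible plan satisfies
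$$(1+2z)N+\sum_ja_j-\mathbb E\Big[\frac13\sum_{t<\sigma}(1+o(t))+Y\Big]=\mathbb E\Big[\Lambda-\frac{\ell^-}{12}\Big].\tag{8}$$
Here and below, quantities inside an expectation without a time argument are evaluated at $\sigma$.

(i) Let the DM take action $i$ and then follow a stationary optimal plan. Since $V\ge0$, dropping $\delta$ from the Bellman equation gives an upper bound. Iterating yields
$$V^i(p)\le\mathbb E^p[V(p(\sigma\wedge t))-c(\sigma\wedge t)].$$
Thus $\mathbb E^p\sigma<\infty$, the plan is admissible, and $V^i(p)\le u:=\mathbb E^p[\omega_J-c\sigma]$. Changing to the null measure gives
$$Z(0)-1-Z(0)u=\mathbb E\Big[c\sum_{t<\sigma}Z(t)+\prod_{j\ne J}(1+o_j)-1\Big]\ge\mathbb E\Big[c\sum_{t<\sigma}(1+o(t))+\sum_{j\ne J}o_j\Big],$$
where $j$ ranges over all alternatives. By (8),
$$G(u)\le\mathbb E\big[\Lambda-\ell^-/12+1_{\{J\ne0\}}(a_J2^{k_J}-o/\varepsilon)\big].\tag{9}$$

Extend the plan in the auxiliary problem as follows: if $J\ne0$ and $k_J>0$, research $J$ until $k_J=0$. The extension is admissible, because its extra weighted duration has mean $3\mathbb E[(1+o)k_J^+;J\ne0]<\infty$. Let $\Lambda'$ be its payoff.

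When $J=0$, the integrand in (9) is at most $\Lambda'$. When $J\ne0$, it is at most
$$\Lambda'+(1+o)(k_J^++2)-o/\varepsilon-\ell^-/12.$$
Now $k_J^++2\le2^{k_J-N}+N+2$. Moreover,
$$(1+o)(N+2)\le o/\varepsilon+\ell^-/12.$$
For $\ell\le-24(N+2)$ the second term on the right suffices, and otherwise the first does, since $\varepsilon=2^{-25N}$.

The integrand is therefore always at most $\Lambda'+2^{-N}(1+o)\sum_j2^{k_j}$. The last term is a nonnegative martingale with initial value $O(N2^{-N})$. This proves (i).

(ii) A regular plan is admissible. With all long shots bad, it researches them at most $3N$ times in expectation, and the favorite at most $3(B+1)$ times, whatever the favorite's quality.

Let the DM follow this plan and adopt the favorite at its end, with one exception. If a long shot's odds reach $1/\varepsilon$, she adopts that long shot at once. Under every quality profile, each coordinate has constant drift $\pm1/3$ when researched and stays in an interval of length $O(N)$. Expected duration is thus $O(N^2)$, and discounting costs $O(N^2\varepsilon^2)$.

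Let $u$ be her undiscounted payoff. Then $1-1/Z(0)-u$ equals expected fees plus the probability of adopting a bad alternative when a good one exists. We bound the contributions separately.

- Some long shot is good with probability $O(N\varepsilon)$. Expected fees are thus at most $cZ(0)^{-1}\mathbb E\sum_{t<\sigma}(1+o(t))+O(N^3\varepsilon^2)$.
- An adopted long shot is bad with conditional probability at most $\varepsilon$. So a long shot is adopted with probability $O(N\varepsilon)$, and a bad one with probability $O(N\varepsilon^2)$.
- Two or more long shots are good with probability $O(N^2\varepsilon^2)$.
- The probability that $j$ is the only good alternative and the favorite is adopted is at most $\varepsilon Z(0)^{-1}\mathbb E[a_j2^{k_j}]$.

Adding these bounds and using (8), with $\ell^-=0$, gives $G(V(p))\ge\mathbb E\Lambda-O(N^3\varepsilon)$. □

**Proof of lemma 5.2:**

First, $\Gamma^{\rm stop}=zN-H_0<-1$. We obtain the other bounds in three steps.

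*Step 1: from $(0,k)$, the auxiliary value is at most $\Delta(k):=2^{K+7-3x/2}$.*

Let $f$ interpolate linearly between the values $f(i)=2^i$ at integers $i\le0$ and $f(i)=i+1$ at integers $i\ge0$. It is increasing and 1-Lipschitz, and $y^+\le f(y)\le2^{y+1}$. Also
$$\tfrac13f(y+1)+\tfrac23f(y-1)\le f(y),$$
first at integers and then everywhere by interpolation. Define the moderate function
$$\Phi_0(\ell,k)=\sum_{i\le\ell}z2^{i-1}f\big(K+6-\tfrac32x2^{-i}\big)-\chi(\ell)+\ell^-/12.$$

Researching a long shot does not raise $\Phi_0$ in expectation. Researching the favorite raises the sum in expectation by
$$\tfrac13z2^\ell\big[f(K+6-\tfrac34x2^{-\ell})-f(K+6-\tfrac32x2^{-\ell})\big]\le\tfrac14.$$
It raises $\ell^-/12$ by at most $1/12$, and it raises $\chi$ by at least $1/3$ in expectation. Hence $P_i\Phi_0\le\Phi_0$ for all $i$.

Long shot $j$ contributes $(1+o)k_j-a_j(2^{k_j}-1)$ to $(o-z)K-H$. This is at most $(o-\frac14)k_j$ if $k_j\ge0$, and at most $ok_j$ if $k_j<0$. Thus $(o-z)K-H\le(o-\frac14)^+K^+$.

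In the sum defining $\Phi_0$, the terms with $z2^i>1/4$ have $f\ge K^+$, and their weights total at least $(o-\frac14)^+$. So $\Phi_0\ge\Lambda$. By optional stopping, the value at $(0,k)$ is at most
$$\Phi_0(0,k)\le zf(K+6-3x/2)\le\Delta(k).$$

*Step 2: extending $\rho_\iota$ to all $k\in\mathbb Z^N$.*

Since $F\le K$, we have $-1\le\rho_1\le\rho_0\le K$ on $k\ge0$.

Raising a coordinate $k_j$ from $0$ to $1$ raises $\rho_\iota$ by at most one. To see this, imitate from the lower state any plan for the higher state, simulating the signals about $j$. Such randomization does not increase the supremum. Setting the final $k_j$ to zero lowers $F$ by at most $k_j$, because it does not increase $H$. The final $k_j$ has mean at most one.

Put $\hat\rho_\iota(k)=\rho_\iota(k^+)-\sum_jk_j^-$, where $k^+$ is taken coordinatewise. Then $P_j\hat\rho_\iota\le\hat\rho_\iota$ for every long shot $j$. For $k_j\ge1$ this follows from the definition of $\rho_\iota$. For $k_j=0$ the expected change is at most $\frac13-\frac23$. For $k_j<0$ it is $-\frac13$.

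*Step 3: a bound on $\ell\ge0$.*

Put $\Phi(0,k)=\Delta(k)$ and
$$\Phi(\ell,k)=\Delta(k)+z\hat\rho_0(k)+z(2^\ell-2)\hat\rho_1(k)\qquad(\ell\ge1).$$
The function $\Delta$ is a nonnegative martingale, and $\Phi-\Delta$ is moderate.

We have $P_i\Phi\le\Phi$ whenever $\ell\ge1$. For long shots this is step 2. For the favorite there is equality when $\ell\ge2$, and
$$P_0\Phi(1,k)=\Delta+\tfrac z3(\hat\rho_0+2\hat\rho_1)\le\Phi(1,k).$$

We also have $\Phi\ge\Lambda$ whenever $\ell\ge1$. For $\ell\ge2$, use (7), $\rho_\iota\ge F$ and $H(k)\ge H(k^+)$. For $\ell=1$, use $\Lambda=zK-H\le-z\sum_jk_j^-$.

Run any admissible plan until it stops or reaches $\ell=0$, and apply step 1 in the latter case. This gives $\Gamma^i\le P_i\Phi(1,\mathbf1)$ for every research action $i$. Since $\Delta(\mathbf1)=2^{-N/2+O(L)}=O(\gamma)$, the lemma follows. □

**Proof of lemma 5.3:**

In the stated range, $xH=(1+o(1))2^{B+1}$. By (6), we must minimize
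$$b+\frac{xH-b(x-1)}{2^b-1}.$$
For $b\le B+2$ this equals $b+(1+o(1))2^{B+1}/(2^b-1)$. It is therefore $B+2+o(1)$ for $b\in\{B,B+1\}$, it is $B+\frac52+o(1)$ for $b=B+2$, and it is at least $B+3-o(1)$ for $b<B$. For $b\ge B+3$ it is at least $b-bx/(2^b-1)\ge B+3-o(1)$. This proves the first claim.

Equating $\psi_B$ and $\psi_{B+1}$ gives
$$\Big(\frac1{2^B-1}-\frac1{2^{B+1}-1}\Big)xH^*=1+(x-1)\Big(\frac B{2^B-1}-\frac{B+1}{2^{B+1}-1}\Big),$$
from which the other claims follow. □

**Proof of lemma 5.4:**

Write $\hat{\mathbb E}$ and $\hat{\mathbb P}$ for the ideal process. Started at $(D,H)$, it lasts $\sigma$ steps with $\hat{\mathbb E}\sigma=3D$. If it uses $\alpha_1,\alpha_2,\dots$, it ends at
$$H_{\rm end}=H+\frac{a(\sigma+3D)}2-\zeta D-\sum_{i\le\sigma}\xi_i(a-\alpha_i),\tag{10}$$
where $\xi_i=2$ if step $i$ lowers $D$ and $\xi_i=-1$ otherwise. The last sum is at most $2N^{-2}$ in absolute value. We record four consequences.

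- (a) $\Psi$ has slopes in $[-\bar s,-s]$ as a function of $H$.
- (b) Changing $S$ changes $\Psi$ by $O(sN^{-2})$.
- (c) $\Psi=\hat\psi(H)+O(sD)$.
- (d) If $D\ge1$, then $H_{\rm end}\ge H+2a-\zeta-2N^{-2}>H$.

We prove the lemma by induction on the number of elements of $S$ below $\alpha$. If there are none, there is nothing to prove. Otherwise let $\beta=\min S<\alpha$.

Let $\Psi^{\beta\alpha}$ be the payoff from using $\beta$, then $\alpha$ if the process has not ended, and then the smallest element. Define $\Psi^{\alpha\beta}$ likewise. Then $\Psi^{\alpha\beta}=\Psi^\alpha$, and the induction hypothesis gives $\Psi^{\beta\alpha}\le\Psi$.

If $D\ge2$, both elements are used with certainty, so $\Psi^{\alpha\beta}=\Psi^{\beta\alpha}$.

If $D=1$, let $S'$ be $S$ with $\alpha$ and $\beta$ removed. Then
$$\begin{aligned}\Psi^{\beta\alpha}-\Psi^{\alpha\beta}={}&\tfrac23\big[\hat\psi(H+2\beta-\zeta)-\hat\psi(H+2\alpha-\zeta)\big]\\&-\tfrac29\big[\Psi(1,H+2\beta-\alpha,S')-\Psi(1,H+2\alpha-\beta,S')\big].\end{aligned}$$
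Let $-s'$ be the right derivative of $\hat\psi$ at $H+2\alpha-\zeta$. By convexity, the first bracket is at least $2s'(\alpha-\beta)$. By (d), both processes in the second bracket end above $H+2\alpha-\zeta$, so that bracket is at most $3s'(\alpha-\beta)$. The difference is at least $\frac23s'(\alpha-\beta)\ge\frac23s(\alpha-\beta)$. □

**Proof of lemma 5.5:**

By (c), $C=\hat\psi(H_0)/2+o(1)$. The hypothesis therefore forces $\hat\psi(H_0)=2+o(1)$. Hence $\hat\psi=2+o(1)$ throughout the range of lemma 5.3.

*Step 1: long screening plans can be cut short.*

We claim that $(F+1)^+\le(3/2)^{K+3-x}$ for $k\ge0$. If $K\le N/4$, then (6) and $b/(2^b-1)\le2/3$ give $F\le K-x/3<-1$. If $K>N/4$, then $H>N/16$. For each $b$, either $b\le H$ or $2^b-1\ge x$, and in both cases $\psi_b(H)-D\le K+2-x$. The claim follows from $y\le(3/2)^y$.

Each screening step multiplies $(3/2)^K$ by $17/18$ in expectation. Cutting off a plan from a neighbor of $\mathbf1$ after $T$ steps thus loses at most
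$$\mathbb E[(F+1)^+;\sigma>T]\le(17/18)^T(3/2)^{N+4-x}=O(\gamma),$$
for either value of $\iota$. It suffices from now on to consider $k\ge0$ with $\sum_j|k_j-1|\le T+1$.

*Step 2: a candidate upper bound.*

Let $g(h)=\sum_{i=0}^3\binom hi$. Then $g(h)\le2^h$, with equality for $0\le h\le3$, and $g(h)-g(h-1)=1+\binom h2$. Put
$$\tilde H=\sum_j\big[a_j(g(k_j)-1)-\zeta k_j\big]\le H.$$
On the states considered, $\tilde H=H_0+O(T^3)$. Lemma 5.3 gives
$$F\le\hat\psi(\tilde H)-D=2-D+o(1).$$

Let $S(k)$ consist of the $a_j$ with $k_j=1$ and infinitely many copies of $a$. Define
$$\Theta(k)=\begin{cases}\hat\psi(\tilde H)-D&\text{if }D\le0,\\2^{-D}\Psi(D,\tilde H,S(k))&\text{if }D\ge1\text{ and }k\ne\mathbf1,\\\max\{A,C\}&\text{if }k=\mathbf1.\end{cases}$$
By (c), $\Theta=2-D+o(1)$ for $D\le1$, and $\Theta=2^{-D}(2+o(1))$ for $D\ge0$.

*Step 3: $\Theta\ge F^+$.*

This is immediate for $D\le0$ and for $k=\mathbf1$. For $D\ge2$ it follows from the estimates in step 2, which also give
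$$\Theta\ge\max\{F,-1\}+\tfrac13\qquad(D\ge2).\tag{11}$$

Let $D=1$ and $k\ne\mathbf1$. Then $\sum_j(k_j-1)=0$ and some $k_j\ge2$. Since $g(h)-2\ge h-1+1_{\{h\ge2\}}$, we get
$$\tilde H-H_0\ge a-O(T^3N^{-2})\ge1.$$
By (d) and convexity, the function $y\mapsto\frac12\Psi(1,y,S_0)-\hat\psi(y)+1$ has slope at least $s/2$. Its value at $H_0$ is $C-A\ge-N^{-2}$. Using (b), we obtain
$$\Theta-F\ge s/2-N^{-2}-O(sN^{-2})>0.$$

*Step 4: $P_j\Theta\le\Theta$ when $k_j\ge1$ and $\sum_i|k_i-1|\le T$.*

If $D\le0$, then $P_j\Theta-\Theta=-\frac13+o(1)$.

Let $D\ge1$. Neither successor state is $\mathbf1$, and the factor $2^{-D}$ turns the null probabilities into those of the ideal process. If $k_j=1$, then $P_j\Theta=2^{-D}\Psi^{a_j}\le\Theta$ by lemma 5.4.

If $k_j=h\ge2$, good news raises $\tilde H$ by $a_j(1+\binom{h+1}2)-\zeta$, and bad news lowers it by $a_j(1+\binom h2)-\zeta$. Compare this with using a copy of $a$. By (a) and (b),
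$$\begin{aligned}2^DP_j\Theta-\Psi^a&\le-\tfrac23sa\Big(\tbinom{h+1}2-1\Big)+\tfrac13\bar sa\tbinom h2+O(sh^2N^{-2})\\&=-\tfrac23sa(h-1)+O(sh^2N^{-2}).\end{aligned}$$
This is negative because $h\le T+1$. Lemma 5.4 gives $\Psi^a\le\Psi$, which completes the step.

*Step 5: part (i).*

Steps 1, 3 and 4 give $\rho_0\le\Theta+O(\gamma)$ at the neighbors of $\mathbf1$. By lemma 5.4,
$$P_j\Theta(\mathbf1)=\tfrac12\Psi^{a_j}(1,H_0,S_0)\le C-\tfrac13s(a_j-a_1).$$
Since $\rho_\iota(\mathbf1)=\max\{A,\max_jP_j\rho_\iota(\mathbf1)\}$, the two claims about $\rho_0$ follow.

After an initial bad signal, $D=2$. Because $2^{-D}$ is a martingale, a screening plan then ends with $D\ge2$ with probability at least $1/2$. By (11),
$$P_j\rho_1(\mathbf1)\le C-\tfrac23\cdot\tfrac12\cdot\tfrac13+O(\gamma)<A.$$
Hence $\rho_1(\mathbf1)=A$.

*Step 6: part (ii).*

To *clear* is to research each long shot until $k_j=0$ and then stop. This pays zero when $\ell\in\{0,1\}$.

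To *test* at $(1,k)$, choose $b\in\{B,B+1\}$ maximizing $\psi_b(H)$ and research the favorite until $\ell\in\{0,b\}$. Stop at $b$, and clear at $0$. Level $b$ is reached with probability $1/(2^b-1)$. By (7), testing pays $z(\hat\psi(H)-D)$. In particular, testing immediately pays $zA$.

Alternatively, research long shots $1,2,\dots$ once each, and test as soon as $D=0$. Clear if this has not happened within $T$ steps. A path from $D=1$ to $D=0$ has null probability equal to half its ideal probability. So this plan pays
$$\tfrac z2\hat{\mathbb E}[\hat\psi(H_{\rm end});\sigma\le T].$$
We have $\hat\psi(H_{\rm end})\le\hat\psi(H_0)\le3$. Chernoff's bound gives $\hat{\mathbb P}(\sigma>T)\le(2\sqrt2/3)^T=O(\gamma)$. The payoff is therefore at least $zC-O(\gamma)$. Both plans are regular. □

**Proof of lemma 5.6:**

Lemmata 5.1, 5.2 and 5.5 give $G(V(p))\ge z\max\{A,C\}-O(\gamma)$. They also give $G(V^{\rm stop}(p))\le-1+O(\gamma)$ and
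$$G(V^0(p))\le\tfrac z3\big(\max\{A,C\}+2A\big)+O(\gamma),\qquad G(V^j(p))\le zC-\tfrac13zs(e_1-e_j)+O(\gamma).$$

If $A>C$, every action other than $0$ loses at least $z(A-C)-O(\gamma)$ in units of $G$. If $C>A$, every action other than $1$ loses at least
$$z\min\{\tfrac23(C-A),\tfrac13s(e_1-e_2)\}-O(\gamma).$$
Both bounds exceed $2^{-T/10}$ for large $N$. Since $G$ has slope at most $2/\varepsilon$, the loss in payoff exceeds $2^{-26N}$. □

**Proof of lemma 5.7:**

Put $\eta=N^{-2}/\bar w$. Let $e_j=\eta w_j$ for $j\le m$ and $e_j=0$ otherwise. For $x\in[N-B-2,N-B]$, define $a$ by
$$\Big(N+\frac{m+3}2\Big)a-(N+1)\zeta=H^*+3\eta t.\tag{12}$$
By lemma 5.3, $a=\frac32+O((L+m)/N)$. Since $m\le T$, (5) holds.

Run the ideal process from $(1,H_0,S_0)$, using $a_1,a_2,\dots$ in order. If $\sigma=m$, the steps that lower $D$ form a set $I\in\mathcal D$, and (10) and (12) give
$$H^*-H_{\rm end}=3\eta(w(I)-t).$$
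Each such set has probability $\pi=(2/3)^{(m+1)/2}(1/3)^{(m-1)/2}$. If $\sigma\ne m$, then $H_{\rm end}-H^*=a(\sigma-m)/2+O(N^{-2})$, which has the sign of $\sigma-m$.

Since $\hat\psi(y)=\psi_{B+1}(y)+(\bar s-s)(H^*-y)^+$, we obtain
$$C=C_0+\lambda Q(t),\qquad\lambda=\tfrac32(\bar s-s)\pi\eta,$$
where
$$C_0=\tfrac12\hat{\mathbb E}\big[\psi_{B+1}(H_{\rm end})+(\bar s-s)(H^*-H_{\rm end})1_{\{\sigma<m\}}\big].$$
Because $\pi|\mathcal D|\le1$, both $\lambda Q(t)$ and $\lambda\theta$ are $O(N^{-3})$.

The number $C_0$ can be computed exactly in polynomial time. By (10),
$$\hat{\mathbb E}H_{\rm end}=H_0+3a-\zeta-\sum_{i\le m}e_i\hat{\mathbb P}(\sigma\ge i).$$
These probabilities, and the expectation over $\{\sigma<m\}$, come from a forward recursion over the $O(m^2)$ pairs consisting of a step and a value of $D$. For each pair one stores its probability and the expectation of $H$ times its indicator.

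Next, $A-C_0-\lambda\theta$ is affine in $x$. Indeed, $xH^*$ and $x\zeta$ are affine, so $xa$ is affine by (12). Hence $xH_0$ is affine, and so is $xH_{\rm end}$ on each path. Each $\psi_b(H)$ is affine in $(x,xH)$, and $\bar s-s$ is proportional to $x$. Finally, $H_0<H^*$, so $A=\psi_B(H_0)-1$.

By lemma 5.3 and (c), this affine function equals $\frac12(N+1-B-x)-1+o(1)$. It is positive at $x=N-B-2$ and negative at $x=N-B$. Compute its two endpoint values, and let $x$ be its root. Then
$$C-A=\lambda(Q(t)-\theta).$$
This has the required sign, and $\lambda/2\le|A-C|\le N^{-2}$.

The assumption on $T$ gives $\pi/\bar w\ge3^{-m}/\bar w\ge2^{-T/40}$. For large $N$ it follows that $\lambda/2\ge2^{-T/20}$ and $e_1-e_2\ge\eta\ge2^{-T/20}$. All numbers involved have bit length polynomial in $N$. □
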